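# Identifying Inattention and Active Choice from Aggregate Takeup Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Ahn (2025) separate inattention from active choice in social assistance takeup using household panel data and linear utilities. We show that both can be dropped. We keep their two-stage structure, in which participants are attentive and enrollment and recertification carry a common dollar cost. Each household has its own time-invariant attention and choice functions, restricted only by continuity and monotonicity. Suppose aggregate takeup rates are known along all paths of benefits and possibly infrequent recertifications. If the benefit range is at least as wide as the hassle cost, we characterize exactly what these rates identify. They identify the hassle cost and the share of nonparticipation caused by inattention. With any narrower range, the same rates can be consistent with shares near zero and near one. In an index model with unknown shock distributions, a strictly unimodal choice shock and full-support random effects, the rates identify all primitives and the marginal value of public funds of reminders and nudges. When the truth is a probit model with one random effect, five periods suffice, provided that recertification can occur in any period and the hassle cost is known to be smaller than the benefit range.

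## 1 Introduction

Can an agency that knows only its takeup rate tell why eligible families stay away? There are two explanations, and they call for different policies.

- Some households would enroll if they thought about the program, but they are *inattentive*.
- Others would *choose* to stay out even if they thought about it.

Wang and Ahn (2025), henceforth WA, separate these explanations using two institutional facts. Current participants are attentive, and recertification makes them pay the enrollment cost again. From individual participation histories, WA identify the coefficients of two linear indices up to scale. The coefficients do not determine the level of attention, so WA compute their decomposition and welfare comparison under normality. They also name two costs of allowing unobserved heterogeneity, relative to Abaluck and Adams-Prassl (2021): utilities must be linear, and individual data must replace market shares.

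This paper removes both costs and identifies the decomposition itself. We observe only the fraction of eligible households enrolled, as a function of the history of benefits and recertifications. Households differ in their entire attention and choice functions. These functions may be arbitrarily correlated with each other and with initial enrollment.

The difficulty is that a takeup rate does not show who entered and who left. The continuation probabilities on which WA build are therefore unobserved. Moreover, a small group that enters quickly can contribute the same takeup, along every policy path, as a large group that enters slowly.

We resolve this with two comparisons. Imposing recertification at a fixed benefit moves only participants. Imposing it while raising the benefit by exactly the hassle cost moves only nonparticipants. The decay of each effect under later policies reveals the composition of the group that was moved. The hassle cost is the smallest compensation at which the reconstructed nonparticipants add up to their observed number.

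We obtain four sets of results. All maintain attentive participants and a common dollar cost of enrollment and recertification. The first three assume time-invariant types whose entry and choice probabilities are continuous and strictly increasing in the benefit.

1. **What takeup rates identify.** Suppose rates are known along all policy paths with a given minimum gap between recertifications, and the benefit range is at least the hassle cost. Theorem 3.1 gives a necessary and sufficient condition for two populations to have the same rates. The hassle cost, the nonparticipation caused by inattention, and the effects of universal outreach are identified. The condition on the range is sharp (Proposition 3.3).

2. **Short horizons.** Suppose the true response functions are uniformly analytic and run from zero to one. Suppose also that recertification can occur in any period and that the hassle cost is known to be smaller than the benefit range. Then two periods identify the hassle cost and the decomposition in those periods, even against alternatives that are not smooth (Theorem 4.1).

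3. **Welfare.** In an index model with a strictly unimodal choice shock and full-support random effects, the data of the first result identify all unknown distributions. They therefore identify the marginal value of public funds (MVPF) of the two messaging policies that WA study. If the truth is WA's probit specification, five periods of the data in the second result suffice (Theorem 5.1).

4. **Serial dependence.** Suppose markets receive independent, full-support shocks to the value of benefits, and takeup responds continuously and strictly monotonically. Then $T\ge2$ periods of takeup rates identify the distribution of $T$-period individual histories, under arbitrary serial dependence in attention and tastes (Theorem 6.1).

Section 2 treats identical households and explains what heterogeneity breaks. Section 3 proves the main theorem. Sections 4 to 6 cover short horizons, welfare and extensions, and Section 7 concludes. Proofs not given in the text are in the appendix.

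### 1.1 Related literature

First, we add to work on the identification of limited attention. Abaluck and Adams-Prassl (2021) use asymmetric responses to the prices of different goods. As WA observe, nonparticipation has no price to vary. Heiss et al. (2021), Barseghyan, Molinari and Thirkettle (2021) and Agarwal and Somaini (2025) allow attention and preferences to be dependent, using excluded shifters and individual choices. The model below is WA's, as is the idea of measuring hassle by a compensating benefit change. WA equate the probabilities of individual histories, which we do not observe.

Second, we add to work on dynamics with aggregate data. Chamberlain (1985) noted that responses to lagged covariates signal state dependence. Moffitt (1993) and Bernstein and Sheldon (2016) recover Markov transitions from repeated cross sections or counts, without persistent unobserved heterogeneity in the transitions. Shcherbakov (2016) and Yeo and Miller (2018) estimate switching costs from market shares in parametric models. Kops et al. (2026) identify behavioral types from aggregate shares in a static setting. Recovering a population from an aggregate output by polynomial approximation, as in Lemma 3.1, has a precedent in control theory (Chen, 2020).

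Third, we add to work on dynamic mixtures. Kasahara and Shimotsu (2009), Hu and Shum (2012) and Bunting (2022) use individual panels and restrict types to be finite, scalar or finite-dimensional. Our types are functions. Our short-horizon argument uses analytic continuation, as Bunting does, and the idea of a flat moment sequence from Curto and Fialkow (1996). Vandermeulen and Scott (2019) prove a related uniqueness result for finite mixtures.

## 2 Preliminary model

### 2.1 Model setup

A market is a fixed continuum of eligible households with a common recertification calendar, such as a birth cohort in one state. In period $t$ it faces the policy
$$w_t=(b_t,z_t)\in\mathcal W=I\times\{0,1\},\qquad I=[\underline b,\bar b].$$
Here $b_t$ is the benefit and $z_t$ indicates recertification. Write $|I|=\bar b-\underline b>0$. Other covariates are held fixed.

**Attention stage.** A household with $D_{t-1}=1$ is attentive, so $A_t=1$. A nonparticipant is attentive with probability $a(b_t)$.

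**Choice stage.** The household is willing to participate, $C_t=1$, with probability $c(b_t-\kappa S_t)$, independently of attention. The hassle cost $\kappa>0$ is due when $S_t=\max\{1-D_{t-1},z_t\}$ equals one.

**Participation status.** Participation is $D_t=A_tC_t$. Define the *entry probability* and the *persistence* by
$$p(b)=a(b)c(b-\kappa),\qquad \rho(b,z)=c(b-\kappa z)-p(b). \tag{2.1}$$
The probability $\pi_t$ that the household participates satisfies
$$\pi_t=p(b_t)+\rho(w_t)\pi_{t-1}. \tag{2.2}$$
Persistence under recertification has a second meaning:
$$\rho(b,1)=(1-a(b))\,c(b-\kappa) \tag{2.3}$$
is the probability that a nonparticipant is willing but inattentive.

### 2.2 Identification

Let $m(w_1,\dots,w_t)$ be the takeup rate after the path $(w_1,\dots,w_t)$. Suppose households are identical, $p$ and $c$ are strictly increasing, and $\kappa\le|I|$. Then
$$m(w_1,w_2)=p(b_2)+\rho(w_2)\,m(w_1).$$
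Varying $b_1$ reveals the intercept $p$ and the slope $\rho$. Their sum gives $c(b)$ and $c(b-\kappa)$ for $b\in I$, and hence $\kappa$ and $a$.

Heterogeneity breaks this argument in two ways. The slope becomes an average over the households moved by the first policy. In addition, if nobody is initially enrolled, $\pi_t$ is proportional to $p$ for given $\rho$. Halving a type's population share and doubling its entry probability then leaves its contribution to takeup unchanged. The full model must recover the shares separately.

## 3 Full model

A *type* is $\theta=(\pi_0,a,c)$, where $\pi_0\in[0,1]$ and the functions $a:\mathbb R\to(0,1]$ and $c:\mathbb R\to(0,1)$ are continuous. A *population* is a hassle cost $\kappa>0$ together with a Borel distribution $F$ of types.

**Assumption 3.1.**

(a) Given $\theta$, we have $D_0=1$ with probability $\pi_0$. Given $\theta$ and the past, $(A_t,C_t,D_t)$ is drawn as in Section 2.1.

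(b) For almost every type, $c$ and $p$ are strictly increasing.

(c) $F$ does not depend on the policy path.

Part (b) holds if higher benefits raise willingness and do not reduce attention. Part (c) is WA's random-effects condition.

Fix an integer $L\ge1$. A finite path is *admissible* if its recertifications are at least $L$ periods apart. The data are the rates $m(w_1,\dots,w_t)=E[\pi_t]$ on admissible paths, including the initial rate $m_0=E[\pi_0]$ on the empty path.

Our main target is the mass of willing but inattentive households. By (2.3), it is
$$N_t=P(A_t=0,\,C_t=1)=E[(1-\pi_{t-1})\rho(b_t,1)]. \tag{3.1}$$
Nonparticipation equals $N_t+P(C_t=0)$. Making everyone attentive in period $t$ would remove exactly the first term.

### 3.1 Initial condition

WA follow households from the start of eligibility, so that $\pi_0=0$. We leave the joint distribution of $\pi_0$ and $(a,c)$ unrestricted. Observation can therefore begin in the middle of a spell.

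### 3.2 Identification

Regard $\rho$ as a random element of $C(\mathcal W)$. It satisfies $0\le\rho(b,1)<\rho(b,0)<1$. For a bounded function $Y$ of the type, define the signed measure
$$\langle Y\rangle=E\big[Y\,\mathbb 1\{\rho\in\cdot\,\}\big].$$
Thus $\langle1\rangle$ is the law of $\rho$. If $f$ is a known, bounded, almost surely positive function of $\rho$, then $\langle fY\rangle$ determines $\langle Y\rangle$ by division.

Let $g_w=p(b)-(1-\rho(w))\pi_0$ be the change in a type's participation probability after one period of the policy $w=(b,z)$. For any path $u=(u_1,\dots,u_n)$, equation (2.2) gives
$$m(w,u)-m(u)=E\Big[g_w\prod_{j=1}^n\rho(u_j)\Big]. \tag{3.2}$$
Differences of takeup rates are therefore moments of $\langle g_w\rangle$.

**Lemma 3.1.** *Under Assumption 3.1, the rates on admissible paths determine $\langle g_w\rangle$ for every $w\in\mathcal W$.*

The proof is in Appendix A.1. The lemma counts each type in proportion to its response. We next remove that weight.

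#### 3.2.1 Identification of $\kappa$

Take a trial compensation $k\in(0,|I|]$ and a benefit $b\in I_k=[\underline b+k,\bar b]$. Define
$$\Delta(b)=\rho(b,0)-\rho(b,1),\qquad \lambda_k(b)=\rho(b-k,0)-\rho(b,1).$$
Both are known functions of $\rho$. By (2.1), $\Delta(b)=c(b)-c(b-\kappa)>0$ and $\lambda_k=\delta_k+\eta_k$, where
$$\delta_k(b)=p(b)-p(b-k)>0,\qquad \eta_k(b)=c(b-k)-c(b-\kappa).$$
The term $\eta_k$ has the sign of $\kappa-k$. Direct substitution gives the two comparisons described in the introduction:
$$g_{(b,0)}-g_{(b,1)}=\pi_0\,\Delta(b), \tag{3.3}$$
$$g_{(b,1)}-g_{(b-k,0)}=(1-\pi_0)\lambda_k(b)-\eta_k(b). \tag{3.4}$$
The definition of $\Delta$ and equation (3.3) apply to every $b\in I$.

Set $b=\bar b$ and suppose $k\le\kappa$. Then $0\le\eta_k<\lambda_k$, so we can divide (3.4) by $\lambda_k$ and integrate:
$$\Psi(k):=\int\frac1{\lambda_k(\bar b)}\,d\big\langle g_{(\bar b,1)}-g_{(\bar b-k,0)}\big\rangle
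=1-m_0-E\left[\frac{\eta_k(\bar b)}{\lambda_k(\bar b)}\right]. \tag{3.5}$$
Lemma 3.1 identifies $\Psi(k)$. The last expectation is positive when $k<\kappa$ and zero when $k=\kappa$.

**Proposition 3.1.** *Under Assumption 3.1, suppose $\kappa\le|I|$. Then $\kappa$ is the smallest $k>0$ with $\Psi(k)=1-m_0$. Every population that satisfies Assumption 3.1 and has the same admissible rates has the same hassle cost.*

For the second statement, suppose the two costs differed, and evaluate (3.5) at the smaller one, which is at most $|I|$. One population would give $\Psi=1-m_0$ and the other $\Psi<1-m_0$.

The proposition is a head count. The number $\Psi(k)$ is the mass of nonparticipants we would infer if $k$ fully compensated for recertification. When compensation falls short, some participants leave, the response looks too small, and the count is too low.

#### 3.2.2 Identification of the population shares

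At $k=\kappa$ the term $\eta_k$ vanishes. Dividing (3.3) and (3.4) by the relevant functions of $\rho$ gives the first two formulas below. The third restates the definition of $g_w$.

**Proposition 3.2.** *Under the conditions of Proposition 3.1,*
$$\langle\pi_0\rangle=\frac{\langle g_{(\bar b,0)}-g_{(\bar b,1)}\rangle}{\Delta(\bar b)},\qquad
\langle1-\pi_0\rangle=\frac{\langle g_{(\bar b,1)}-g_{(\bar b-\kappa,0)}\rangle}{\lambda_\kappa(\bar b)},$$
$$\langle p(b)\rangle=\langle g_{(b,0)}\rangle+(1-\rho(b,0))\langle\pi_0\rangle\qquad(b\in I).$$

The first measure describes who is enrolled and the second describes who is not. Their sum is the law of $\rho$.

#### 3.2.3 Identification of attention and choice

Call a population *separated* if the restriction of $p$ to $I$ is almost surely a measurable function of $\rho$. This excludes types whose entry and continuation probabilities differ by the same amount under each policy. Section 5 verifies separation for index models.

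An *outreach policy* makes each nonparticipant attentive in period $t$ with a known probability $\nu_t$, independently of everything else.

**Theorem 3.1.** *Consider two populations that satisfy Assumption 3.1, at least one of which has $\kappa\le|I|$.*

*(a) They have the same takeup rates on all admissible paths if and only if they have the same $\kappa$, the same law of $\rho$, and the same conditional means $E[\pi_0\mid\rho]$ and $E[p(b)\mid\rho]$ for $b\in I$.*

*(b) In that case they have the same $N_t$, and the same takeup under every outreach policy, along every path in $\mathcal W$.*

*(c) If both are also separated, they have the same joint distribution of $D_0$, the attention function on $I$, and the choice function on $[\underline b-\kappa,\bar b]$. They then have the same distribution of individual histories $(A_t,C_t,D_t)_{t\ge1}$ along every path in $\mathcal W$.*

*Proof.* (a) Necessity follows from Lemma 3.1 and Propositions 3.1 and 3.2. For sufficiency, condition (2.2) on $\rho$:
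$$E[\pi_t\mid\rho]=E[p(b_t)\mid\rho]+\rho(w_t)\,E[\pi_{t-1}\mid\rho].$$
The listed objects determine $E[\pi_t\mid\rho]$ and its mean.

(b) By (3.1), they also determine $N_t$. By (2.3), outreach replaces (2.2) with
$$\pi_t=p(b_t)+\nu_t\rho(b_t,1)+\big[\rho(w_t)-\nu_t\rho(b_t,1)\big]\pi_{t-1}.$$
The same conditioning applies.

(c) Under separation, $p(b)=E[p(b)\mid\rho]$. Then $c(b-\kappa z)=p(b)+\rho(b,z)$ and $a(b)=p(b)/c(b-\kappa)$ are known functions of $\rho$ for $b\in I$. The intervals $I-\kappa$ and $I$ cover $[\underline b-\kappa,\bar b]$. Finally, $P(D_0=1\mid\rho)=E[\pi_0\mid\rho]$. ∎

Separation cannot be omitted from (c). Replacing $(\pi_0,p,c)$ by its conditional mean given $\rho$ turns any population into a separated one that satisfies Assumption 3.1 and has the same rates.

### 3.3 One market

Assumption 3.1(c) compares markets that face different policies. A long history of one market can replace that comparison. Call an infinite policy path *rich* if every admissible finite path is a limit of blocks of its consecutive entries. A path is almost surely rich if benefits are independent uniform draws from $I$ and a coin toss decides on recertification whenever it is allowed.

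**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, suppose the two populations have the same takeup rate at every date of one rich path. Then they have the same $\kappa$, the same law of $\rho$, and the same $E[p(b)\mid\rho]$ for $b\in I$.*

The proof in Appendix A.2 does not depend on how the path was chosen. Policy may therefore respond to past takeup.

### 3.4 Necessity of the conditions

**Proposition 3.3.** *Fix $I$, $\kappa$ and $\varepsilon>0$. In each of the following cases there are two separated populations that satisfy Assumption 3.1, have hassle cost $\kappa$, and have the stated properties.*

*(a) If $|I|<\kappa$, they have the same rates on all paths. The inattention share $N_1/(1-m(w_1))$ is below $\varepsilon$ in one and above $1-\varepsilon$ in the other.*

*(b) For any $|I|$, they have the same rates on all paths without recertification, and shares as in (a).*

*(c) For any $|I|$ and any given $T$, they have the same distribution of individual participation histories on all paths of length $T$, but different $N_1$.*

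The proof is in Appendix A.3. Parts (a) and (b) show that the benefit range and recertification are both needed, even when $\kappa$ is known. Part (c) shows that, at this level of generality, household panel data would also require an unbounded horizon.

## 4 Short horizons

In this section $L=1$.

### 4.1 Exact identification

The examples behind Proposition 3.3(c) have linear probabilities. Probit and logit populations behave differently. We impose the next assumption on the true population only.

**Assumption 4.1.** There are constants $h,M>0$ such that, for almost every type, $p$ and $c$ extend holomorphically to the strip $|\operatorname{Im}b|<h$ with modulus at most $M$. Both tend to $0$ at $-\infty$ and to $1$ at $+\infty$.

Apply the comparison (3.4) at benefit $b$ in the first period and at $b'$ in the second. By (3.2), four two-period rates reveal
$$\Sigma_k(b,b')=E\big[\{(1-\pi_0)\lambda_k(b)-\eta_k(b)\}\,\lambda_k(b')\big]. \tag{4.1}$$
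At $k=\kappa$ this is symmetric in $(b,b')$, so the order of the two comparisons does not matter. Under Assumption 4.1 it is symmetric at no other $k\in(0,|I|)$. This restriction replaces the head count.

A *polynomial in $\rho$* means a polynomial in finitely many values $\rho(w)$.

**Theorem 4.1.** *Let the true population satisfy Assumptions 3.1 and 4.1, and let an alternative satisfy Assumption 3.1. Suppose both hassle costs are smaller than $|I|$, and the rates agree on all paths of length at most $T$.*

*(a) If $T\ge2$, the populations have the same $\kappa$ and the same $N_t$ for all $t\le T$.*

*(b) Suppose polynomials in $\rho$ of degree at most $d$ are dense in $L^2$ of the true law of $\rho$. If $T\ge2d+3$, the rates agree on all finite paths, and Theorem 3.1 applies.*

The proof is in Appendix B.1. It approximates the target by quantities that short paths reveal. The squared approximation errors are themselves determined by takeup rates. They therefore vanish in every population that fits the data, whether or not that population is smooth.

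### 4.2 Approximate identification

Without analyticity, bounds on slopes give an error that falls geometrically with the horizon.

**Proposition 4.1.** *Let two populations satisfy Assumption 3.1, with hassle costs $\kappa,\tilde\kappa\in[\underline\kappa,|I|]$ for some $\underline\kappa>0$. Suppose that in both, the difference quotients of $p$ and $c$ on $I$ lie in $[\underline s,\bar s]$, where $\underline s>0$. Put*
$$\ell=\underline s\,\underline\kappa,\qquad\bar\ell=\bar s\,|I|,\qquad r=\frac{\bar\ell-\ell}{\bar\ell+\ell},\qquad K=1+\frac4{\ell+\bar\ell}.$$
*If their rates differ by at most $\varepsilon$ on all paths of length at most $n+1$, where $n\ge1$, then*
$$|\kappa-\tilde\kappa|\le\frac{\bar\ell}{\underline s}\,(2r^n+K^n\varepsilon),\qquad |N_1-\tilde N_1|\le2\,(2r^n+K^n\varepsilon).$$

The proof is in Appendix B.2. If the horizon can grow like $\log(1/\varepsilon)$, balancing the two terms bounds both errors by a constant times a positive power of $\varepsilon$. That power can be small.

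## 5 Policy comparison

WA compare two interventions. An attention-boosting message (ABM) raises the attention probability of households that have just exited to a given floor. A choice-nudging message (CNM) raises the choice probability of participants by a given amount, up to one. Valuing either requires the choice function outside the observed benefit range, so we now adopt an index structure.

**Assumption 5.1.** $a(b)=G(b+Q^a)$ and $c(b)=H(b+Q^c)$, where:

(a) $G$ and $H$ are unknown, continuous, strictly increasing distribution functions with median zero.

(b) $H$ has a finite mean and a continuous density that is strictly increasing up to its mode and strictly decreasing after it.

(c) Each of $Q^a$ and $Q^c$ has support $\mathbb R$. Their joint distribution with $\pi_0$ is otherwise unrestricted.

With other covariates held fixed, WA's estimated model is the case in which $G$ and $H$ are normal and both effects are affine in one normal variable.

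Consider a household at the choice stage with index $v=b-\kappa S+Q^c$. If it accepts with probability $y$, its expected surplus in WA's accounting is
$$\int_0^y\big(v-H^{-1}(x)\big)\,dx. \tag{5.1}$$
Without a nudge, $y=H(v)$. Willingness to pay sums (5.1) over the households that reach the choice stage and over a finite horizon. This is WA's measure that includes the intercept. The MVPF (Hendren and Sprung-Keyser, 2020) divides its change by the change in government cost, whenever the latter is nonzero. Unit costs are known.

**Theorem 5.1.** *Consider populations that satisfy Assumptions 3.1 and 5.1.*

*(a) If the true $\kappa$ is at most $|I|$, the admissible rates identify $\kappa$, $G$, $H$ and the joint distribution of $(Q^a,Q^c,D_0)$. They therefore identify takeup, willingness to pay and the MVPF under ABM and CNM at every intensity.*

*(b) Suppose $L=1$, the hassle cost is known to be smaller than $|I|$, and each of the true $G$ and $H$ is normal or logistic. Then paths of length at most seven suffice. If the true $Q^a$ is a function of $Q^c$, paths of length at most five suffice.*

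In (b) the analyst does not need to know the shapes of $G$ and $H$. The proof is in Appendix C. Heterogeneity substitutes for large support: each type reveals $H$ on a short interval, and the intervals of different types cover the line.

## 6 Model extensions

### 6.1 Serially dependent shocks

So far shocks have been independent over time, given the type. We now let the type contain $\pi_0$ and separate functions $p_t,c_t$ for each $t\le T$, jointly measurable in the type and the benefit. We require only that $c_t$ is a distribution function and that $0\le p_t(b)\le c_t(b-\kappa)$. Given the type and the past, a nonparticipant enters with probability $p_t(b_t)$, or $c_t(b_t-\kappa)$ if made attentive. A participant stays with probability $c_t(b_t-\kappa z_t)$.

These functions may be indicators. The type can thus record every attention and taste shock the household will receive, with any dependence across stages and periods.

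We also let the value of the benefit differ from its recorded amount $B_t$. Households respond to $B_t+\zeta_t$, where $\zeta_t$ is an unobserved market shock, such as a change in the local price of a food package. We observe the distribution across markets of $(B_t,Z_t,M_t)_{t\le T}$, where $Z_t$ indicates recertification and $M_t$ is takeup.

**Assumption 6.1.**

(a) All markets have the same $\kappa>0$ and the same distribution of types. For $1\le t\le T$, the function $m$ on $(\mathbb R\times\{0,1\})^t$ is continuous and is strictly increasing in the last benefit.

(b) The shock $\zeta_t$ is independent of the market's past and current policies and past shocks, taken jointly. Its unknown distribution function $\Lambda_t$ is continuous and strictly increasing, with median zero.

(c) Given the market's past, $(B_t,Z_t)$ has support $\mathcal W$.

**Theorem 6.1.** *Under Assumption 6.1, with $T\ge2$ and any $|I|>0$, the data identify $\kappa$ and the distribution of $(D_0,\dots,D_T)$ along every path in $(\mathbb R\times\{0,1\})^T$. They also identify this distribution when former participants are made attentive with known probabilities, or current participants receive nudges of known dollar value. The probabilities and nudges may depend on the household's participation history.*

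The proof is in Appendix D.1. Its first step inverts the market shocks, in the manner of Matzkin (2003) and Berry and Haile (2014). Its second step adds up the effects of recertification at benefits spaced $\kappa$ apart. For example, for any path $u$ of length $t-1$,
$$P\big(D_{t-1}=D_t=1\mid u,(b,0)\big)=\sum_{j\ge0}\big[m(u,(b-j\kappa,0))-m(u,(b-j\kappa,1))\big].$$
The left side is a gross flow, while the right side involves only stocks.

### 6.2 Household-specific hassle costs

Return to the time-invariant model and make $\kappa>0$ part of the type.

**Proposition 6.1.** *Consider populations that satisfy Assumption 3.1 with household-specific $\kappa$, in which $a$ and $c$ are real analytic on $\mathbb R$ and $c$ is a distribution function. Within this class, for any $|I|>0$, the admissible rates identify the joint distribution of $(a,c,\kappa,D_0)$.*

The proof is in Appendix D.2. The class includes probit models in which both intercepts, both positive benefit slopes and the hassle cost vary across households.

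## 7 Conclusion

With time-invariant monotone types, attentive participants and a common hassle cost, aggregate takeup rates reveal how much nonparticipation is caused by inattention. The benefit must vary by at least the hassle cost, and this threshold is sharp. With the index structure of Section 5, the same rates determine the welfare comparison that WA compute under normality.

These are population results. They replace household records with rich variation in policy paths, and they retain WA's myopic decision rule. The exact short-horizon results rely on analytic continuation or on the tails of market shocks, and we give no estimation rates for them. How precise the method is on existing caseload data remains an empirical question.

# Appendix

## A Mathematical appendix for the full model

### A.1 Proof of Lemma 3.1

Let $w^*=(\underline b,0)$. Build $u$ from blocks of two kinds: a single policy $(b,0)$, or $L-1$ copies of $w^*$ followed by $(b,1)$. Both $u$ and $(w,u)$ are then admissible. By (3.2), the rates give the $\langle g_w\rangle$-integral of every monomial, including the constant, in the functions
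$$\rho(b,0)\quad\text{and}\quad\rho(w^*)^{L-1}\rho(b,1),\qquad b\in I.$$
These functions take values in $[0,1]$. By the Weierstrass theorem, the image of $\langle g_w\rangle$ under any finite collection of them is determined.

In every population, $\langle g_w\rangle$ is carried by the set $\{0\le\rho\le1,\ \rho(w^*)>0\}$. On this set the functions above generate the same $\sigma$-field as the evaluations $\rho(w')$, $w'\in\mathcal W$, which is the Borel $\sigma$-field. The $\pi$–$\lambda$ theorem completes the proof. ∎

### A.2 Proof of Corollary 3.1

Let $\Phi_u(x)$ be a type's participation probability after the path $u$, starting from $x$. This map is affine with slope $\prod_i\rho(u_i)$. Let
$$\pi^*=\frac{p(\underline b)}{1-\rho(w^*)}\in(0,1)$$
be the fixed point of $\Phi_{w^*}$.

Fix an admissible $u$, and let $v$ consist of $n\ge1$ copies of $w^*$ followed by $u$. Choose blocks $v^j\to v$ of the rich path, ending at dates $t_j$. For each type,
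$$|\pi_{t_j}-\Phi_{v^j}(\pi^*)|\le\prod_i\rho(v^j_i).$$
The right side has a limit no larger than $\rho(w^*)^n$, and $\Phi_{v^j}(\pi^*)\to\Phi_v(\pi^*)=\Phi_u(\pi^*)$. By dominated convergence,
$$\limsup_j\big|E[\pi_{t_j}]-E[\Phi_u(\pi^*)]\big|\le E[\rho(w^*)^n].$$

This holds in both populations, with the same numbers $E[\pi_{t_j}]$. Letting $n\to\infty$ shows that they have the same $E[\Phi_u(\pi^*)]$. Apply Theorem 3.1 with $\pi^*$ as the initial condition. ∎

### A.3 Proof of Proposition 3.3

Set $\pi_0=0$ and $J=[\underline b-\kappa,\bar b]$. We specify $p$ on $I$ and $c$ on a subset of $J$ containing $I\cup(I-\kappa)$. Extend $c$ to a continuous, strictly increasing function into $(0,1)$, and extend $a=p/c(\cdot-\kappa)$ by constants outside $I$. Assumption 3.1 then holds.

*(a)* Take $e\in(0,1/4)$ and a continuous, strictly increasing $\varphi:J\to(0,e^2)$. There are two types, with $r_1=e$ and $r_2=1-2e$. Their shares $(f_1,f_2)$ are $(1-e,e)$ in one population and $(e,1-e)$ in the other. For $b\in I$, set
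$$p_j(b)=\varphi(b)/f_j,\qquad c_j(b-\kappa)=r_j+p_j(b),\qquad c_j(b)=r_j+e+p_j(b).$$
The intervals $I-\kappa$ and $I$ are disjoint and $p_j<e$. Hence $c_j$ is well defined, strictly increasing and below one.

Persistence is $\rho_j(b,z)=r_j+e(1-z)$, which distinguishes the types. Neither $\rho_j$ nor $f_jp_j$ depends on the shares, so by (2.2) the rates agree. As $e\to0$, we have $m(w_1)\to0$, while $N_1=f_1r_1+f_2r_2$ tends to zero in one population and to one in the other.

*(b)* Keep $p_j$ and set $c_j=r_j+e+\varphi/f_j$ on all of $J$. Again $\rho_j(b,0)=r_j+e$, so the rates agree on paths without recertification. Since $r_j<\rho_j(b,1)<r_j+e$, the limits of $N_1$ are as in (a).

*(c)* Let $\varphi$ be the increasing affine map of $J$ onto $[1/2,1]$. Index types by $(r,s)\in[1/4,1/2]\times[1/8,1/4]$, with $p=s\varphi$ and $c=r+s\varphi$. Then $\rho(b,z)=r-zs\kappa\varphi'$, which determines $(r,s)$.

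The probability of any participation history of length $T$ is a polynomial in $(r,s)$ of degree at most $T$. It is constant on the line $s=0$, where nobody enters. Let $\mathcal P$ be the space of polynomials with these two properties. It contains $1$ and $s$ but not $r$.

Let $\psi\ne0$ be the residual from projecting $r$ on $\mathcal P$ under the uniform distribution. For small $e>0$, the functions $1\pm e\psi$ are densities with respect to that distribution. They give the same probabilities to all histories. Their values of $N_1=E[\rho(b_1,1)]$ differ by $2e\|\psi\|^2$. ∎

## B Mathematical appendix for short horizons

### B.1 Proof of Theorem 4.1

Call a quantity *common* if it is the same in both populations. Under Assumption 4.1, the maps $b\mapsto E[\phi\,p(b)]$ and $b\mapsto E[\phi\,c(b)]$ are analytic for every integrable $\phi$, by Morera's theorem.

*Step 1: the hassle cost is common.* Let $k$ be the alternative's cost, and suppose $k\ne\kappa$. The function $\Sigma_k$ is common, and it is symmetric under the alternative. In the true population, $\lambda_k=\delta_k+\eta_k$ and (4.1) then give
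$$E[\eta_k(b)\delta_k(b')]=E[\delta_k(b)\eta_k(b')]$$
on $I_k^2$. Analytic continuation in each argument extends this to $\mathbb R^2$.

Integrate over $b'\in\mathbb R$ and $b\le x$. Tonelli's theorem applies because $\delta_k$ and $\eta_k$ have constant signs. For each type,
$$\int_{-\infty}^x\delta_k=k\int_0^1p(x-kv)\,dv,\qquad
\int_{-\infty}^x\eta_k=(\kappa-k)\int_0^1c(x-\kappa-kv+\kappa v)\,dv.$$
The integrals over $\mathbb R$ are $k$ and $\kappa-k$. Cancelling $k(\kappa-k)$ leaves
$$E\int_0^1c(x-\kappa-kv+\kappa v)\,dv=E\int_0^1p(x-kv)\,dv.$$
But $p(x-kv)\le c(x-\kappa-kv)<c(x-\kappa-kv+\kappa v)$ for $v>0$. This is a contradiction.

*Step 2: approximating the constant.* In the true $L^2(F)$, the constant $1$ lies in the closed span of $\{\lambda_\kappa(b):b\in I_\kappa\}$. To see this, let $\phi$ be orthogonal to that span. Since $\lambda_\kappa=\delta_\kappa$, the analytic function $E[\phi\,p(b)]$ has period $\kappa$. It tends to zero at $-\infty$, so it vanishes identically. Its limit at $+\infty$ gives $E[\phi]=0$.

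The same argument shows that if $\phi$ is orthogonal to $\{\Delta(b):b\in I\}$, then $E[\phi\,c(b)]=0$ for all real $b$. Hence $1$ also lies in the closed span of the $\Delta(b)$.

*Step 3: moments of $\rho$ are common.* Let $R$ be a polynomial in $\rho$ of degree at most $T-1$. By (3.2) and (3.4), $E[(1-\pi_0)\lambda_\kappa(b)R]$ is common.

Choose finite linear combinations $f_n$ of the $\lambda_\kappa(b)$ that converge to $1$ in the true $L^2(F)$. They are functions of $\rho$, so they are defined in both populations. The error
$$E[(1-\pi_0)(1-f_n)^2]=1-m_0-E[(1-\pi_0)f_n(2-f_n)]$$
is common because $T\ge2$. It therefore tends to zero in both populations. By the Cauchy–Schwarz inequality,
$$E[(1-\pi_0)R]=\lim_nE[(1-\pi_0)f_nR]$$
in both, so this moment is common.

The same argument with (3.3) and $\Delta$ shows that $E[\pi_0R]$ is common. Hence so is $E[R]$. The definition of $g_w$ then shows that $E[p(b)R]$ is common whenever $\deg R\le T-2$.

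In particular, $N_1=E[(1-\pi_0)\rho(b_1,1)]$ is common. For every $t\ge1$, equations (2.1), (2.2) and (3.1) give
$$N_t=E[c(b_t-\kappa)]-m(w_1,\dots,w_{t-1},(b_t,1)).$$
The case $t=1$ shows that $E[c(b-\kappa)]$ is common for every $b\in I$. This proves (a).

*Step 4: the law of $\rho$ is common.* Let $\mu$ and $\tilde\mu$ be the true and alternative laws of $\rho$. By Step 3, their moments agree through order $2d+2$. Let $V$ be the closure in $L^2(\mu+\tilde\mu)$ of the polynomials of degree at most $d$.

Take $R$ of degree $d+1$. By hypothesis, there are polynomials $R_n$ of degree at most $d$ with $\int(R-R_n)^2d\mu\to0$. The integrand has degree at most $2d+2$, so the same holds for $\tilde\mu$. Thus $R\in V$.

It follows that $V$ is invariant under multiplication by each bounded function $\rho(w)$, and so contains every polynomial. Polynomials are dense, because a finite signed measure carried by $\{0\le\rho\le1\}$ is determined by its moments, as in Appendix A.1. Therefore $V=L^2(\mu+\tilde\mu)$.

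For $Y\in\{1,\pi_0,p(b)\}$, the difference between the two measures $\langle Y\rangle$ has a bounded density with respect to $\mu+\tilde\mu$. By Step 3 this density is orthogonal to $V$, so it is zero. Theorem 3.1(a) now gives (b). ∎

### B.2 Proof of Proposition 4.1

By symmetry, take $k=\tilde\kappa\le\kappa$. Write $\lambda=\lambda_k(\bar b)$, $\eta=\eta_k(\bar b)$ and $g=g_{(\bar b,1)}-g_{(\bar b-k,0)}$. In both populations, $\lambda\in[\ell,\bar\ell]$ and
$$g/\lambda=1-\pi_0-\eta/\lambda\in[-1,1].$$
In the population with cost $\tilde\kappa$, we have $\eta=0$.

Let $x_0=(\ell+\bar\ell)/2$ and
$$q(\lambda)=x_0^{-1}\sum_{j=0}^{n-1}(1-\lambda/x_0)^j.$$
Then $|1-\lambda q(\lambda)|\le r^n$. As a polynomial in $\rho$, $q$ has degree at most $n-1$, and the absolute values of its coefficients sum to at most $(K^n-1)/2$.

Take $\phi=1$ or $\phi=\rho(b_1,1)$. By (3.2), each monomial in $E[g\,q(\lambda)\phi]$ contributes a difference of two rates on paths of length at most $n+1$. This expectation therefore differs across the populations by at most $(K^n-1)\varepsilon$. Hence $E[g\phi/\lambda]$ differs by at most $2r^n+(K^n-1)\varepsilon$.

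With $\phi=1$, and using $|m_0-\tilde m_0|\le\varepsilon$, we obtain
$$\frac{\underline s\,(\kappa-\tilde\kappa)}{\bar\ell}\le E[\eta/\lambda]\le2r^n+K^n\varepsilon.$$
With $\phi=\rho(b_1,1)\in[0,1]$, we obtain $|N_1-\tilde N_1|\le E[\eta/\lambda]+2r^n+K^n\varepsilon$. ∎

## C Mathematical appendix for the policy comparison

### C.1 Proof of Theorem 5.1(a)

We first verify separation. Let $\Gamma(x)=H(x)-H(x-\kappa)$, so that $\Delta(b)=\Gamma(b+Q^c)$. Let $x_0$ be the mode of $H'$. The derivative $\Gamma'$ is positive for $x\le x_0$, negative for $x\ge x_0+\kappa$, and strictly decreasing in between. Thus $\Gamma$ rises strictly to a peak and then falls strictly.

Suppose $q<q'$ and $\Gamma(b+q)=\Gamma(b+q')$ for all $b\in I$. The two arguments must always lie on opposite sides of the peak. One side of the equation then increases in $b$ while the other decreases, which is impossible. So $q\mapsto\Gamma(\cdot+q)|_I$ is continuous and injective. Its inverse is Borel because $\mathbb R$ is $\sigma$-compact. Hence $Q^c$, $c$ and $p=c-\rho(\cdot,0)$ on $I$ are measurable functions of $\rho$.

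Now take two populations with the same rates. By Theorem 3.1, they share $\kappa$ and the law of $(D_0,a|_I,c|_I)$. For $s\in[0,|I|]$, the relation
$$c(\underline b+s)=H\big(H^{-1}(c(\underline b))+s\big)$$
holds almost surely under this law. So does the same relation with the other population's $\tilde H$.

The support of $c(\underline b)$ is $[0,1]$. By continuity, $\chi=\tilde H^{-1}\circ H$ satisfies $\chi(x+s)=\chi(x)+s$ for all real $x$ and all $s\in[0,|I|]$. Since $\chi(0)=0$, it is the identity, and $\tilde H=H$. The same argument gives $\tilde G=G$.

Finally, $Q^c=H^{-1}(c(\underline b))-\underline b$ and $Q^a=G^{-1}(a(\underline b))-\underline b$. The counterfactual transition probabilities and (5.1) depend only on these primitives. ∎

### C.2 Proof of Theorem 5.1(b)

Normal and logistic distribution functions are bounded and holomorphic on a strip, so Assumption 4.1 holds. Their characteristic functions have no zeros. By Fourier uniqueness, for integrable $\phi$,
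$$E[\phi\,H(b+Q^c)]=0\ \text{ for all }b\in\mathbb R\quad\Longrightarrow\quad E[\phi\mid Q^c]=0. \tag{C.1}$$
The same holds for $G$ and $Q^a$.

Let $V_d$ be the closure in $L^2(F)$ of the polynomials in $\rho$ of degree at most $d$. By Step 2 of Appendix B.1, $V_1$ contains $c(b)$ for every real $b$. By (C.1), it contains every square-integrable function of $Q^c$. If $Q^a$ is a function of $Q^c$, Theorem 4.1(b) applies with $d=1$ and $T=5$.

In general, $V_1$ contains $p(b)=c(b)-\rho(b,0)$ for $b\in I$. Analyticity of $E[\phi\,p(b)]$ extends this to all real $b$. The product of two bounded elements of $V_1$ lies in $V_2$, as one sees by approximating one factor at a time. For any bounded interval $U$, it follows that $V_2$ contains
$$p(b)\,\frac{\mathbb 1\{Q^c\in U\}}{H(b-\kappa+Q^c)}=G(b+Q^a)\,\mathbb 1\{Q^c\in U\}.$$

If $\phi$ is orthogonal to $V_2$, the analogue of (C.1) gives $E[\phi\,\mathbb 1\{Q^c\in U\}\mid Q^a]=0$ for all $U$. Hence $E[\phi\mid Q^a,Q^c]=0$. So $V_2$ contains every square-integrable function of $(Q^a,Q^c)$, and Theorem 4.1(b) applies with $d=2$ and $T=7$. In both cases, part (a) completes the proof. ∎

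## D Mathematical appendix for the extensions

### D.1 Proof of Theorem 6.1

*Step 1: the function $m$ is identified.* Take two structures with the same distribution of observables. Suppose inductively that $m=\tilde m$ on nonempty paths shorter than $t$. Strict monotonicity makes
$$u=(B_s+\zeta_s,Z_s)_{s<t}$$
the same function of the observables in both structures. By Assumption 6.1(b) and (c), the support of $(u,B_t,Z_t)$ is $(\mathbb R\times\{0,1\})^{t-1}\times\mathcal W$.

Equate the conditional quantiles of $M_t$ and use continuity. With $\chi=\tilde\Lambda_t^{-1}\circ\Lambda_t$, this gives
$$m(u,(b+x,z))=\tilde m(u,(b+\chi(x),z))$$
for all $u$ and $z$, all $b\in I$ and all real $x$. The left side depends on $(b,x)$ only through $b+x$. Hence $\chi(x+s)=\chi(x)+s$ for $s\in[0,|I|]$. Since $\chi(0)=0$, it is the identity, and $m=\tilde m$ on paths of length $t$.

*Step 2: $\kappa$ is identified.* Every distribution function satisfies $\int[c_2(b)-c_2(b-\kappa)]\,db=\kappa$. Therefore
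$$\int_{\mathbb R}\big[m(w_1,(b,0))-m(w_1,(b,1))\big]\,db=\kappa\,m(w_1).$$
Strict monotonicity ensures that $m(w_1)>0$.

*Step 3: product moments are identified.* Let $\mathcal L_t$ be the span of the products $\phi_{t+1}\cdots\phi_T$, where each $\phi_s$ is $1$, some $p_s(b)$ or some $c_s(b)$. We show by downward induction that $E[Y\pi_t]$ is identified for every $t\ge1$, every $Y\in\mathcal L_t$ and every path. At $t=T$ this is Step 1.

Suppose the claim holds at $t$, and take $Y\in\mathcal L_t$. Changing the last policy from $(b,1)$ to $(b,0)$ changes $E[Y\pi_t]$ by
$$E\big[Y\pi_{t-1}\{c_t(b)-c_t(b-\kappa)\}\big].$$
Summing over the benefits $b-j\kappa$, $j\ge0$, identifies $E[Y\pi_{t-1}c_t(b)]$. Letting $b\to\infty$ identifies $E[Y\pi_{t-1}]$. Subtracting the first of these from $E[Y\pi_t]$ at the policy $(b,0)$ identifies $E[Y(1-\pi_{t-1})p_t(b)]$. We have thus identified
$$E[Y\pi_{t-1}c_t(b)],\qquad E[Y\pi_{t-1}],\qquad E[Y(1-\pi_{t-1})p_t(b)]. \tag{D.1}$$

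If $t\ge2$, let $b_{t-1}\to-\infty$. Then $\pi_{t-1}\le c_{t-1}(b_{t-1})\to0$, which identifies
$$E[Y\,p_t(b)]. \tag{D.2}$$
Hence $E[Y\pi_{t-1}p_t(b)]$ is identified as well, and the claim holds at $t-1$. All limits are justified by dominated convergence.

*Step 4: histories are identified.* Given the type, the probability of a history is an initial probability times a product of transition probabilities. Consider the first date $s$ at which $D_s=1$.

- If $s=0$, the product is $\pi_0c_1Y$ or $\pi_0(1-c_1)Y$, with $Y\in\mathcal L_1$.
- If $s=1$, it is $(1-\pi_0)p_1Y$, with $Y\in\mathcal L_1$.
- If $s\ge2$, it is $Y-\pi_0Y-(1-\pi_0)p_1Y$. Here $Y\in\mathcal L_1$, and the first nonconstant factor in each monomial of $Y$ is some $p_t$ with $t\ge2$.

In each case, (D.1) at $t=1$ and (D.2) identify the expectation. The history without any participation has the remaining probability.

A reminder that succeeds with probability $\nu$ replaces $p_t(b)$ by $(1-\nu)p_t(b)+\nu c_t(b-\kappa)$. A dollar nudge shifts the argument of $c_t$. Both act only after date $s$, so the products keep the three forms above. ∎

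### D.2 Proof of Proposition 6.1

By analyticity, $\rho$ on $\mathcal W$ determines $\rho(\cdot,0)$ and $\Delta$ on the whole line. It therefore determines
$$\kappa=\int_{\mathbb R}\Delta(b)\,db,\qquad c(b)=\sum_{j\ge0}\Delta(b-j\kappa),\qquad p=c-\rho(\cdot,0),$$
and hence $a$. The continuous map $(a,c,\kappa)\mapsto\rho$ is thus injective on the class. Any two populations in the class are carried by a common $\sigma$-compact subset of it, and on the image of that subset the inverse is Borel.

Lemma 3.1, equation (3.3), and the first and third formulas of Proposition 3.2 do not use a common $\kappa$ or the range condition. They identify $\langle\pi_0\rangle$ and $\langle p(\bar b)\rangle$. Since $p(\bar b)$ is now a known positive function of $\rho$, division gives the law of $\rho$. Together with $\langle\pi_0\rangle$, this determines the joint distribution of $(a,c,\kappa,D_0)$. ∎
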